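# Narrowest threshold widths for systems built from bounded blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone systems assembled in a tree from arbitrary blocks with at most $M$ inputs. For every sufficiently large $M$, we find the exact exponent $\gamma_M<1/2$ such that a system with $n$ components, whose threshold is located away from 0 and 1, has a width at least of order $n^{-\gamma_M}$. The bound is attained by iterated majority when $M$ is odd, and by alternating the two near-majority blocks when $M$ is even. Symmetric systems of this kind attain every order between $n^{-\gamma_M}$ and $1/\log n$. This extends to large blocks the results of Valiant and Boppana on series-parallel systems.

*Keywords:* threshold width; modular system; $k$-out-of-$n$ system; read-once formula; amplification

*Mathematics Subject Classification:* Primary 60F20; Secondary 60E15, 60K10

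## 1. Introduction

Consider $n$ components, each failed with probability $p$ independently of the others. Their state is a point of $\{0,1\}^n$, whose law we call $\mu_p$. A system made of these components is described by the set $A$ of states in which it is down. We call $A$ *monotone* if its indicator is nondecreasing, *non trivial* if this indicator is not constant, and *symmetric* if some transitive group of permutations of the coordinates preserves $A$. For a non trivial monotone $A$, the map $p\mapsto\mu_p(A)$ is an increasing bijection of $[0,1]$, and we write $p_A$ for its inverse.

**Definition 1.1.** For $0<\varepsilon<1/2$, the *threshold width* of $A$ is $\tau(A,\varepsilon)=p_A(1-\varepsilon)-p_A(\varepsilon)$. A sequence $(A_n)$ of non trivial monotone sets is *central* if $p_{A_n}(1/2)$ stays in a compact subset of $(0,1)$.

A central sequence has a width at least of order $1/\sqrt n$, and a symmetric one has a width at most of order $1/\log n$ (see Friedgut and Kalai [8]). Rossignol [14] showed that symmetric sets attain every sufficiently regular order between these two. Ahlberg and Steif [1] later proved that, strictly inside this range, even the shape of the transition can be prescribed.

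Rossignol's tool is the product $A\otimes B$, the system obtained by substituting an independent copy of $A$ for each component of $B$. It preserves monotonicity and symmetry, and it satisfies
$$\mu_p(A\otimes B)=\mu_{\mu_p(A)}(B).\tag{1.1}$$
To get below $1/\log n$, he takes for one factor a majority vote over an unbounded number of components. We ask how far the construction can go when large factors are forbidden. We allow any number of factors, and even different substitutions for different components.

**Definition 1.2.** Let $M\ge2$. A single coordinate is an *$M$-modular* function. So is $f(F_1,\dots,F_m)$, whenever $m\le M$, the *block* $f:\{0,1\}^m\to\{0,1\}$ is arbitrary, and the $F_j$ are $M$-modular functions of disjoint sets of coordinates. A set is $M$-modular if its indicator is.

These are the systems with a modular decomposition, in the sense of Birnbaum and Esary [3], into blocks of size at most $M$. In computer science they are called read-once formulas of fan-in $M$. Products of $M$-modular sets are $M$-modular.

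For $M=2$, Valiant [15] built series-parallel systems of width $n^{-\log_2(\sqrt5-1)}$, and Boppana [5] proved this exponent optimal. Dubiner and Zwick [6] extended the lower bound to non monotone blocks with two inputs. Gupta and Mahajan [9] showed that, in Valiant's method, no monotone blocks with three inputs do better than majority. The threshold of iterated majority is known precisely for each odd $M$ [1]. We know of no determination of the best exponent for any $M\ge4$.

Let $g_k(p)$ be the probability that at least $k$ out of $M$ components are failed. Put $k_M=\lfloor M/2\rfloor+1$, and define $p_M$, $\lambda_M$ and $\gamma_M$ by
$$g_{k_M}(p_M)=1-p_M,\qquad \lambda_M=g_{k_M}'(p_M),\qquad \gamma_M=\frac{\log\lambda_M}{\log M}.\tag{1.2}$$
Our main result, Theorem 5.1, holds for all $M$ larger than an absolute constant $M_0$. It says that the narrowest width of a central $M$-modular sequence is exactly of order $n^{-\gamma_M}$. It also says that symmetric $M$-modular sets attain every order from there up to $1/\log n$. Formula (1.2) gives $\lambda_2=\sqrt5-1$ and $\lambda_3=3/2$, in agreement with the known cases, and we shall see that
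$$\gamma_M=\frac12-\frac{\log(\pi/2)+o(1)}{2\log M}.\tag{1.3}$$
We do not compute $M_0$. For $4\le M<M_0$ we only prove a weaker, explicit bound.

The general scheme is Boppana's. One weights the derivative of $\mu_p(A)$ so that an inequality for one block propagates along the tree. The difficulty is that this inequality must hold with no loss for all blocks and all unequal input probabilities, while a single coordinate already gives equality. We show that a worst counterexample would have to be a $k$-out-of-$M$ block with equal inputs. The first step is a two-point inequality, similar in form to the reverse Bobkov inequality of Barthe and Maurey [2]. The second refines the Gaussian approximation behind the $2/\pi$ theorem of Khot, Kindler, Mossel and O'Donnell [10].

Section 2 describes the extremal systems. Section 3 introduces the weight and treats $k$-out-of-$M$ blocks, and Section 4 treats arbitrary blocks. The main theorem is proved in Section 5. Section 6 bounds from below the size of the blocks needed to approach the width $1/\sqrt n$.

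## 2. Examples of modular systems

We write $\bar x=1-x$ and $A_{k,m}=\{x\in\{0,1\}^m:\sum_i x_i\ge k\}$. Thus $g_k(p)=\mu_p(A_{k,M})$ and $g_{M+1-k}(p)=1-g_k(\bar p)$. The constants implied by $\asymp$ may depend on $M$ and $\varepsilon$.

**Example 2.1.** *Parallel-series system.* For $w\ge1$, the set $T_w=A_{w,w}\otimes A_{1,2^w}$ is monotone, symmetric and 2-modular, and it has $w2^w$ components. For fixed $\alpha\in(0,1)$,
$$p_{T_w}(\alpha)=\bigl(1-\bar\alpha^{\,2^{-w}}\bigr)^{1/w}=\tfrac12\bigl(\log(1/\bar\alpha)\bigr)^{1/w}\bigl(1+O(2^{-w})\bigr).$$
Hence $p_{T_w}(\alpha)$ stays in a compact subset of $(0,1)$, and $\tau(T_w,\varepsilon)\asymp1/w$.

**Example 2.2.** *Alternating product.* Let $V_1=A_{k_M,M}\otimes A_{M+1-k_M,M}$. Let $V_j$ be the product of $j$ copies of $V_1$, and let $V_0$ be a single component. The set $V_j$ is monotone, symmetric and $M$-modular, and it has $M^{2j}$ components. It is Valiant's system when $M=2$, and iterated majority when $M$ is odd. By (1.1) and (1.2), the polynomial $H(p)=\mu_p(V_1)$ satisfies
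$$H(p_M)=p_M,\qquad H'(p_M)=\lambda_M^2.$$

**Lemma 2.3.** *Fix $M\ge2$ and $\varepsilon\in(0,1/2)$. Then $\frac{d}{dp}\mu_p(V_j)\asymp\lambda_M^{2j}$, uniformly over the $j$ and $p$ such that $\varepsilon\le\mu_p(V_j)\le1-\varepsilon$. Moreover, $p_{V_j}(\alpha)$ lies between $\alpha$ and $p_M$ for every $\alpha$.*

*Proof.* We use the inequality of Moore and Shannon [12] (see [4] for general systems). If a monotone set $A$ depends on at least two coordinates, then $p\bar p\,\frac{d}{dp}\mu_p(A)>\mu_p(A)(1-\mu_p(A))$ for $0<p<1$. Thus $H'>1$ at every fixed point in $(0,1)$. So $p_M$ is the only one, and $H(p)-p$ has the sign of $p-p_M$ on $(0,1)$. This gives the second assertion.

By the Koenigs–Poincaré linearization theorem [11, §8], the iterates $H^{\circ j}(p_M+\lambda_M^{-2j}z)$ converge, locally uniformly in $z\in\mathbb C$, to an entire function $\mathcal L$. This function satisfies $\mathcal L(0)=p_M$, $\mathcal L'(0)=1$ and $\mathcal L(\lambda_M^2z)=H(\mathcal L(z))$. The last equation shows that $\mathcal L'>0$ on $\mathbb R$, and that $\mathcal L$ maps $\mathbb R$ onto $(0,1)$. The derivatives also converge locally uniformly, which proves the first assertion for large $j$. The finitely many remaining $j$ only affect the constants. $\square$

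## 3. The weighted slope of a $k$-out-of-$M$ block

In Sections 3 and 4, $M$ is large and $c,C$ are positive absolute constants. The symbols $O$, $o$ and $\sim$ refer to $M\to\infty$, uniformly in all other variables. Define
$$\psi_0(p)=(4p\bar p)^{2/3},\qquad \psi(p)=\psi_0(p)\,e^{-\theta|p-1/2|},\qquad \theta=\frac{\psi_0'(p_M)}{\psi_0(p_M)}+\frac{g_{k_M}''(p_M)}{\lambda_M(1+\lambda_M)},$$
and
$$\rho_k(p)=\frac{\psi(p)\,g_k'(p)}{\psi(g_k(p))}.$$
Since $\psi(p)=\psi(\bar p)$, we have $\rho_{k_M}(p_M)=\lambda_M$ and $\rho_{M+1-k}(\bar p)=\rho_k(p)$. If $M$ is odd, then $p_M=1/2$ and $\theta=0$. If $M$ is even, then $p_M>1/2$, and $\theta$ is the value for which $\rho_{k_M}'(p_M)=0$.

Put $m=M-1$ and $q=(k-1)/m=\frac12+\beta$. The function $g_k'(p)=M\binom{m}{k-1}p^{mq}\bar p^{\,m\bar q}$ is unimodal, with its maximum at $q$. Let $p(\zeta)$ solve $g_k(p)=\frac12+\zeta$, and put
$$\Lambda=g_k'(q),\qquad \zeta_0=g_k(q)-\tfrac12,\qquad \ell(\zeta)=\log g_k'(p(\zeta)).$$

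**Lemma 3.1.** *There is a number $\Lambda_*=\sqrt{2M/\pi}\,\bigl(1+\frac1{4M}+O(M^{-2})\bigr)$, independent of $k$, such that for $\beta=O(M^{-1/2})$ and $|\zeta|\le M^{-1/2}$,*
$$\log\Lambda=\log\Lambda_*+(2+o(1))\beta^2,\qquad \zeta_0=\Bigl(\frac8{3\pi}+o(1)\Bigr)\frac\beta\Lambda,\qquad p(\zeta)=\tfrac12+\beta+o(|\beta|+|\zeta|),$$
$$\ell'(\zeta_0)=0,\qquad \ell''(\zeta)=-2\pi+o(1),\qquad \ell'''(\zeta)=O(1).$$

*Proof.* Let $B(x)$ be the remainder in Stirling's formula for $\log\Gamma(x+1)$, so that $B(x)=1/(12x)+O(x^{-3})$ and $B''(x)=O(x^{-3})$. Then
$$\Lambda=\frac{M}{\sqrt{2\pi mq\bar q}}\exp\bigl(B(m)-B(mq)-B(m\bar q)\bigr).$$
Take for $\Lambda_*$ the value of this expression at $q=1/2$. The expansions of $\Lambda_*$ and $\log\Lambda$ follow.

For $|v|\le M^{-1/3}$, consider
$$\log\bigl(g_k'(q+v)/\Lambda\bigr)=m\bigl[q\log(1+v/q)+\bar q\log(1-v/\bar q)\bigr].$$
Its even part in $v$ is $-(2+o(1))mv^2$, and its odd part is $-(\frac{32}3+o(1))m\beta v^3=o(1)$. For larger $|v|$, unimodality gives $g_k'(q+v)\le\Lambda e^{-cM^{1/3}}$. If $\beta=0$, then $\zeta_0=0$ by symmetry. Otherwise $|\beta|\ge1/(2m)$, so the larger $|v|$ are negligible. Integrating $g_k'(q-v)-g_k'(q+v)$ over $v>0$ then gives
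$$2\zeta_0\sim\frac{64}3\Lambda m\beta\int_0^\infty v^3e^{-2mv^2}dv=\frac{8\Lambda\beta}{3m}.$$
This is the claim on $\zeta_0$, since $\Lambda^2\sim2m/\pi$.

We have $g_k'(q+v)\sim\Lambda$ for $|v|\le M^{-2/3}$. Hence $p(\zeta)-q=(1+o(1))(\zeta-\zeta_0)/\Lambda=O(1/M)$, which gives the claim on $p(\zeta)$. At the point $p(\zeta)$, the function $L=\log g_k'$ satisfies $L'=O(1)$, $L''\sim-4m$ and $L'''=O(m)$. The remaining claims follow from
$$\ell'=L'e^{-L},\qquad \ell''=(L''-L'^2)e^{-2L},\qquad \ell'''=(L'''-4L'L''+2L'^3)e^{-3L}.\qquad\square$$

**Proposition 3.2.** *For large $M$, we have $0\le\theta\le C/M$ and*
$$\lambda_M=\sqrt{2M/\pi}\,\Bigl(1+\frac1{4M}+O(M^{-2})\Bigr).\tag{3.1}$$
*Moreover, $\rho_k(p)\le\lambda_M$ whenever both $p$ and $g_k(p)$ are within $M^{-1/2}$ of $1/2$.*

*Proof.* For such $k$ and $p$, Chebyshev's inequality gives $\beta=O(M^{-1/2})$. Put $\zeta=g_k(p)-\frac12$ and $\kappa=\pi-\frac83>0$. Since $(\log\psi_0)''(\frac12)=-\frac{16}3$, Lemma 3.1 yields
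$$\log\frac{\psi_0(p)g_k'(p)}{\psi_0(g_k(p))}=\log\Lambda_*-\tfrac23\beta^2-\kappa\zeta^2+o(\beta^2+\zeta^2).\tag{3.2}$$
If $M$ is odd, then $\lambda_M=\Lambda_*$ and $\psi=\psi_0$, and we are done.

Let $M$ be even. Then $\beta$ is an odd multiple of $\beta_1=1/(2m)$, and $k=k_M$ corresponds to $\beta=\beta_1$. For this $k$ we have $p(\zeta)-\frac12\sim\beta_1$ when $|\zeta|\le2\beta_1$. So $p_M=p(\zeta_M)$ with $\zeta_M\sim-\beta_1$. Therefore $\log\lambda_M=\ell(\zeta_M)=\log\Lambda_*+O(M^{-2})$, which is (3.1). Also,
$$\theta=(\log\psi_0)'(p_M)+\frac{\lambda_M}{1+\lambda_M}\,\ell'(\zeta_M)\sim\Bigl(-\frac{16}3+2\pi\Bigr)\beta_1=2\kappa\beta_1 .$$
Add $\theta(|\zeta|-|p-\frac12|)$ to (3.2), and subtract the same expansion at $(k_M,p_M)$. We get
$$\log\frac{\rho_k(p)}{\lambda_M}=-\tfrac23(\beta^2-\beta_1^2)-2\kappa\beta_1(|\beta|-\beta_1)-\kappa(|\zeta|-\beta_1)^2+o(\beta^2+\zeta^2).$$
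This is negative if $|\beta|\ge3\beta_1$ or $|\zeta|\ge2\beta_1$. By symmetry, it remains to treat $k=k_M$ and $|\zeta|\le2\beta_1$.

In this range $p(\zeta)>1/2$, so $F(\zeta)=\log\psi(p(\zeta))+\ell(\zeta)$ is smooth. Since $p'(\zeta)=e^{-\ell(\zeta)}$, we have $F''=-2\pi+o(1)$ and $F'''=O(1)$. Note that
$$\log\rho_k(p(\zeta))=F(\zeta)-\log\psi(\tfrac12+\zeta).$$
On $[-2\beta_1,0]$, this function has second derivative $-2\kappa+o(1)$ and a critical point at $\zeta_M$. It is therefore at most $\log\lambda_M$ there. Finally,
$$F'(0)=(2\pi+o(1))\zeta_0-\Bigl(\frac{16}3+2\kappa+o(1)\Bigr)\frac{\beta_1}\Lambda\sim-\frac{2\kappa\beta_1}{\Lambda},$$
which is negative and of order $M^{-3/2}$. For $0<\zeta\le2\beta_1$ we deduce $F(\zeta)-F(-\zeta)=2\zeta\,(F'(0)+O(M^{-2}))<0$. Hence $\rho_k(p(\zeta))<\rho_k(p(-\zeta))\le\lambda_M$. $\square$

Formula (1.3) follows from (3.1).

## 4. The weighted slope of an arbitrary block

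Let $r=1/(1-\gamma_M)$ and $s=1/\gamma_M$. These exponents are conjugate, $r<2<s$, and $\lambda_M^s=M$.

Let $f:\{0,1\}^M\to\{0,1\}$, and let $x_1,\dots,x_M$ be independent Bernoulli variables with parameters $\mathbf p=(p_1,\dots,p_M)\in[0,1]^M$. The mean $h=\mathbb Ef$ is affine in each $p_i$, and its partial derivatives satisfy $\mathbb E[f\,(x_i-p_i)]=p_i\bar p_i\,\partial_ih$. If $h\in\{0,1\}$, all the products $\psi(p_i)\partial_ih$ vanish. Otherwise we put
$$u_i=\frac{\psi(p_i)\,|\partial_ih|}{\psi(h)},\qquad \mathbf u=(u_1,\dots,u_M).$$
We want to prove that $\|\mathbf u\|_r\le1$. The first lemma will rule out influential inputs.

**Lemma 4.1.** *Let $p,h_0,h_1\in[0,1]$ with $h=ph_1+\bar ph_0\in(0,1)$. Put*
$$u=\frac{\psi(p)|h_1-h_0|}{\psi(h)},\qquad v=\frac{p\psi(h_1)+\bar p\psi(h_0)}{\psi(h)},$$
*and let $u_0,v_0$ be the same expressions with $\psi_0$ in place of $\psi$. Then*
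$$u_0^2+v_0^{3/2}\le1.\tag{4.1}$$
*If $M$ is large and $u\ge2M^{-1/6}$, then $u^r+v^r\le1$.*

*Proof.* We may assume $0<p<1$ and, by symmetry, $\Delta=h_1-h_0\ge0$. Put
$$\alpha_1=\frac{ph_1}h,\qquad\alpha_0=\frac{p\bar h_1}{\bar h},\qquad\delta=\alpha_1-\alpha_0=\frac{p\bar p\Delta}{h\bar h},\qquad Y=\delta\Delta .$$
These four numbers lie in $[0,1]$, and $u_0^3=\delta Y$.

Let $W$ be equal to $h_1\bar h_1/(h\bar h)$ with probability $p$, and to $h_0\bar h_0/(h\bar h)$ otherwise. Then
$$v_0=\mathbb EW^{2/3},\qquad \mathbb EW=1-Y,\qquad \mathbb E\sqrt W=\sqrt{\alpha_1\alpha_0}+\sqrt{\bar\alpha_1\bar\alpha_0}.$$
Let $X=1-(\mathbb E\sqrt W)^2$. Jensen's inequality gives $X\ge Y$. Since $\sqrt{\alpha_1\bar\alpha_0}+\sqrt{\bar\alpha_1\alpha_0}\le1$, we also have $X=(\sqrt{\alpha_1\bar\alpha_0}-\sqrt{\bar\alpha_1\alpha_0})^2\ge\delta^2$. Thus $u_0^2\le X^{1/3}Y^{2/3}\le\sqrt{XY}$. By Hölder's inequality, $v_0^3\le(\mathbb E\sqrt W)^2\,\mathbb EW=\bar X\bar Y$. As $\sqrt{XY}+\sqrt{\bar X\bar Y}\le1$, we obtain (4.1).

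For the second assertion, note that
$$|h-p|\le h_0+\bar h_1=1-\Delta\le1-u_0^3\le3\log(1/u_0).$$
Hence $u\le u_0^{1-3\theta}$. We also have $u\le2u_0$ and $v^r\le e^\theta v_0^r$.

Put $w=u_0^2\in[M^{-1/3},1]$ and $\eta=1-r(1-3\theta)/2$. By (1.3), $M^{\eta/3}\to(\pi/2)^{1/3}<6/5$. So the inequality $w^{-\eta}\le1+\bar w/5$ holds at both ends of the interval, and by convexity on all of it. Using $2r/3\ge5/4$ and $\theta=o(w)$, we find
$$u^r\le w^{1-\eta}\le w+\frac{w\bar w}5,\qquad v^r\le e^\theta\bar w^{5/4}\le e^\theta\bar w\Bigl(1-\frac w4\Bigr)\le\bar w-\frac{w\bar w}5.\qquad\square$$

Let $Z$ be a standard Gaussian variable with distribution function $\Phi$, and let $I=\Phi'\circ\Phi^{-1}$. Pólya's inequality $4\Phi(z)\Phi(-z)\ge e^{-2z^2/\pi}$ (see [13]) can be written
$$\sqrt{2\pi}\,I(h)\le(4h\bar h)^{\pi/4}.\tag{4.2}$$
We shall also use the identity
$$hy+\mathbb E(\sigma Z-y)_+=\sigma I(h)\qquad\text{for }y=-\sigma\Phi^{-1}(h).\tag{4.3}$$

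**Lemma 4.2.** *Let $S=\sum X_i$ be a sum of independent centred variables, with variance $\sigma^2$, and let $T=\sum\mathbb E|X_i|^3$. If $f$ is the indicator of an event of probability $h\in(0,1)$, then*
$$\mathbb E[fS]\le\sigma I(h)+CT^{1/3}\psi_0(h).$$

*Proof.* Replacing $(f,S)$ by $(1-f,-S)$ if necessary, assume $h\le1/2$. For $b>0$, choose a smooth $\chi$ with $(x-b)_+\le\chi(x)\le x_+$ and $|\chi'''|\le Cb^{-2}$. Take $y$ as in (4.3). We have $fS\le f\cdot(y+b)+\chi(S-y)$. Lindeberg's replacement of the $X_i$ by Gaussian variables gives $\mathbb E\chi(S-y)\le\mathbb E\chi(\sigma Z-y)+CTb^{-2}$. So $\mathbb E[fS]\le\sigma I(h)+hb+CTb^{-2}$, and we take $b=(T/h)^{1/3}$. $\square$

Replacing $(x_i,p_i)$ by $(\bar x_i,\bar p_i)$ changes neither $h$ nor $\mathbf u$. We may therefore assume from now on that $\partial_ih\ge0$ for all $i$. When $\mathbf u\ne0$, put
$$t_i=p_i-\tfrac12,\qquad a_i=\lambda_M\Bigl(\frac{u_i}{\|\mathbf u\|_r}\Bigr)^{r-1},\qquad d_i=\frac{a_i\psi(p_i)}{4p_i\bar p_i},\qquad X_i=d_i(x_i-p_i),\qquad S=\sum_iX_i,$$
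with $d_i=0$ if $p_i\in\{0,1\}$. Then
$$\sum_ia_i^s=M,\qquad \mathbb E[fS]=\frac14\sum_ia_i\psi(p_i)\partial_ih=\frac{\lambda_M}4\,\|\mathbf u\|_r\,\psi(h).\tag{4.4}$$

**Lemma 4.3.** *Let $M$ be large. If $\|\mathbf u\|_r\ge1$ and $\max_iu_i\le2M^{-1/6}$, then*
$$\sum_i\bigl((a_i-1)^2+t_i^2\bigr)\le M^{-1/50}\qquad\text{and}\qquad|h-\tfrac12|\le M^{-1/2}.$$

*Proof.* Put
$$e_i=\sqrt{(a_i-1)^2+t_i^2},\quad \mathcal E=\sum_i e_i^2,\quad \zeta=h-\tfrac12,\quad \sigma^2=\operatorname{Var}S,\quad D=M-4\sigma^2.$$
Since $M^{2-r}$ is bounded, the hypotheses give $a_i\le CM^{1/3}$. Since $\psi\le\psi_0$, we have $4\operatorname{Var}X_i\le a_i^2(1-t_i^2)$ and $\mathbb E|X_i|^3\le a_i^3$.

*Step 1: a rough estimate.* For $a\ge0$,
$$a^s-a^2\ge(s-2)a^2\log a\ge(s-2)(a^2-a)=\tfrac{s-2}2\bigl((a-1)^2+a^2-1\bigr).$$
Summing over the $a_i$ gives $M-\sum a_i^2\ge(1-2\gamma_M)\sum(a_i-1)^2$. Moreover, $D\ge M-\sum a_i^2+\sum a_i^2t_i^2$ and $t_i^2\le2a_i^2t_i^2+(a_i-1)^2$. By (1.3), we conclude that
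$$\sum_i a_i^2\le M,\qquad \mathcal E\le CD\log M.\tag{4.5}$$
Let $Q=\sqrt{M/(8\pi)}$. By (3.1), (4.4) and (4.2), and because $\pi/4>2/3$,
$$\frac{\mathbb E[fS]}{Q\psi(h)}\ge1+\frac1{4M}-\frac C{M^2},\qquad \frac{\sigma I(h)}{Q\psi(h)}\le1-c\Bigl(\frac DM+\zeta^2\Bigr)+\frac{C|\zeta|}M.\tag{4.6}$$
Lemma 4.2 applies with $T\le CM^{4/3}$, and gives $D/M+\zeta^2\le CM^{-1/18}$. Set $\omega=M^{-1/40}$. It follows that $|\zeta|\le\omega$, that $4\sigma^2=M(1+O(\omega))$, that $\mathcal E\le M$, and that the set $J=\{i:e_i\le\omega\}$ has at least $M/2$ elements.

*Step 2: smoothing.* Let $U$ be uniform on $[-\frac12,\frac12]$ and independent of the $x_i$. This is the classical way to smooth a lattice sum [7, XVI.4], and it loses nothing when $f$ is a majority. Take $y$ as in (4.3), so that $|y|\le C\omega\sigma$. We have
$$\mathbb E[fS]=\mathbb E[f\,(S+U)]\le hy+\mathbb E(S+U-y)_+ .$$
Let $\varphi$ be the characteristic function of $S+U$. From (4.3) and the formula $|x|=\frac2\pi\int_0^\infty(1-\cos\xi x)\,\xi^{-2}d\xi$, we get
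$$\mathbb E[fS]-\sigma I(h)\le\frac1\pi\int_0^\infty\operatorname{Re}\Bigl[e^{-\mathrm i\xi y}\bigl(e^{-\sigma^2\xi^2/2}-\varphi(\xi)\bigr)\Bigr]\frac{d\xi}{\xi^2}.\tag{4.7}$$
We split this integral at $\xi_0=M^{-1/2}\log M$.

*Step 3: small frequencies.* Let $\xi\le\xi_0$, so that $a_i\xi=o(1)$. If $e_i>1/4$, then $a_i\le5e_i$, and
$$\log\mathbb Ee^{\mathrm i\xi X_i}+\tfrac12\xi^2\operatorname{Var}X_i=O(a_i^3\xi^3)=O(M^{1/3}e_i^2\xi^3).$$
There are at most $16\mathcal E$ such indices. If $e_i\le1/4$, then $X_i$ is bounded, its third cumulant is $O(e_i)$, and its fourth cumulant is $-\frac18+O(e_i)$. Hence there is a real $K$ with $|K|\le C\sqrt{M\mathcal E}$ such that
$$\log\varphi(\xi)+\frac{\sigma^2\xi^2}2=-\frac{\xi^2}{24}-\frac{M\xi^4}{192}+\mathrm iK\xi^3+O\bigl(M^{1/3}\mathcal E\xi^3+(1+\sqrt{M\mathcal E})\xi^4+M\xi^5\bigr).$$
The right-hand side is $o(1)$. Exponentiating it adds an error $O(\xi^4+M\mathcal E\xi^6+M^2\xi^8)$. For $\xi\le\xi_0$, all these errors are $O(\omega(1+\mathcal E)\xi^2)$. Using $\cos\xi y\le1$ and $|\sin\xi y|\le\xi|y|$, we bound the contribution of $[0,\xi_0]$ to (4.7) by
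$$\frac1\pi\int_0^\infty e^{-\sigma^2\xi^2/2}\Bigl(\frac1{24}+\frac{M\xi^2}{192}+|Ky|\xi^2+C\omega(1+\mathcal E)\Bigr)d\xi\le\frac{1}{\sigma\sqrt{2\pi}}\Bigl(\frac1{16}+C\omega(1+\mathcal E)\Bigr).$$

*Step 4: large frequencies.* For $\xi>\xi_0$, the Gaussian term contributes less than any power of $M$. By the arithmetic-geometric mean inequality,
$$|\varphi(\xi)|\le\frac1{|J|}\sum_{i\in J}\frac{|\sin(\xi/2)|}{\xi/2}\,\bigl(1-4p_i\bar p_i\sin^2(d_i\xi/2)\bigr)^{|J|/2}.$$
Fix $i\in J$, so that $d_i=1+O(\omega)$. Write $d_i\xi=2\pi j+z$ with $j$ an integer and $|z|\le\pi$. The last factor is at most $e^{-cMz^2}$, so the range $j=0$ is again negligible. For $j\ge1$ we have $\xi\ge cj$ and
$$\frac{|\sin(\xi/2)|}{\xi/2}\le\frac{|\xi-2\pi j|}\xi\le C(|z|+\omega).$$
This range contributes at most $Cj^{-2}(M^{-1}+\omega M^{-1/2})$. The total contribution of $\xi>\xi_0$ is thus $O(\omega/\sigma)$.

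*Step 5: conclusion.* Divide (4.7) by $Q\psi(h)$, and note that $\sigma\sqrt{2\pi}\,Q\psi(h)=\frac M4(1+O(\omega))$. The right-hand side becomes at most $\frac1{4M}+C\omega(1+\mathcal E)/M$. On comparing with (4.6), the terms $1/(4M)$ cancel, and
$$D+M\zeta^2\le C\omega(1+\mathcal E).$$
Since $\omega\log M\to0$, (4.5) gives $D+M\zeta^2\le C\omega$, and then $\mathcal E\le C\omega\log M$. $\square$

Let $R$ be the supremum of $\|\mathbf u\|_r$ over all $(f,\mathbf p)$ with $0<h<1$. It is finite by (4.1), and a single coordinate shows that $R\ge1$.

**Lemma 4.4.** *Let $M$ be large. If $\|\mathbf u\|_r=R$ and $\max_iu_i\le2M^{-1/6}$, then $f$ is the indicator of some $A_{k,M}$, and all the $p_i$ are equal.*

*Proof.* Lemma 4.3 applies, so every $p_i$ is $\frac12+o(1)$. Let $P$ be the law of a sum of $M-O(1)$ independent Bernoulli variables with such parameters. If $j$ is within $o(\sqrt M)$ of its mean, then
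$$P(j)\sim\sqrt{\frac2{\pi M}},\qquad P(j+1)-P(j)=o\Bigl(\frac1M\Bigr),\qquad P(j+1)-2P(j)+P(j-1)\sim-\frac{4P(j)}M.\tag{4.8}$$
Indeed, in the Fourier inversion formula on $[-\pi,\pi]$, the two differences insert the factors $e^{-\mathrm i\xi}-1$ and $2\cos\xi-2$. After the substitution $\xi=2z/\sqrt M$, the characteristic function of the sum minus $j$ tends to $e^{-z^2/2}$ and is dominated by $e^{-cz^2}$.

*Step 1: $f$ is a weighted vote.* Let $\tilde f$ be another block, with mean $\tilde h\in[\frac14,\frac34]$ at the same $\mathbf p$. By Hölder's inequality and the definition of $R$, we have $\mathbb E[\tilde fS]\le\frac14\lambda_MR\,\psi(\tilde h)$. Equality holds for $f$. Since $0\le\theta\le C/M$, the function $\psi$ is uniformly strongly concave on $[\frac14,\frac34]$. If $y$ is a supergradient of $\frac14\lambda_MR\,\psi$ at $h$, we deduce
$$\mathbb E\bigl[(f-\tilde f)(S-y)\bigr]\ge c\sqrt M\,(\tilde h-h)^2.\tag{4.9}$$
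Changing $f$ at a single point shows that $f$ is the indicator of $\{S>y\}$. Since $h\to1/2$, the central limit theorem gives $y=o(\sqrt M)$.

*Step 2: the vote is almost unweighted.* Write $S=N-\nu+S'$, where
$$N=\sum_i x_i,\qquad\nu=\sum_i p_i,\qquad S'=\sum_i(d_i-1)(x_i-p_i).$$
Let $b>0$ be a small absolute constant. Since $\sum(d_i-1)^2\le CM^{-1/50}$, Hoeffding's inequality gives $\mathbb P(|S'|>b)\le M^{-3}$ for large $M$.

Suppose that $y+\nu$ is within $b$ of an integer $j$. By (4.8), the event $\{N=j,\ |S'|\le b\}$ contains an event $G$ on which $f$ is constant, with $c/\sqrt M\le\mathbb P(G)\le C/\sqrt M$. On $G$ we have $|S-y|\le2b$. Flipping $f$ on $G$ in (4.9) gives $2b\ge c\sqrt M\,\mathbb P(G)$, which is false if $b$ is small enough.

So $y+\nu$ is at distance more than $b$ from the integers. With $k=\lceil y+\nu\rceil$, it follows that
$$f=\mathbf 1_{\{N\ge k\}}\quad\text{on the event }\{|S'|\le b\}.\tag{4.10}$$

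*Step 3: the vote is unweighted.* By (4.10), $\partial_ih=\mathbb P(N-x_i=k-1)+O(M^{-3})$. If $P$ is the law of $N-x_i-x_j$, with $i\ne j$, then
$$\partial_ih-\partial_jh=(p_j-p_i)\bigl(P(k-2)-P(k-1)\bigr)+O(M^{-3}).$$
Choose $j$ with $|t_j|$ minimal, and put $\delta_i=t_i^2+|t_i|M^{-1/2}+M^{-2}$. By Lemma 4.3, $\sum\delta_i=o(1)$. By (4.8) and the definitions of $a_i$ and $d_i$,
$$a_i=a_j(1+O(\delta_i)),\qquad d_i=a_i(1+O(\delta_i)).$$
The identity $\sum a_i^s=M$ then gives $a_j=1+o(1/M)$, so $\sum|d_i-1|=o(1)$. Thus $|S'|\le b$ everywhere, and $f$ is the indicator of $A_{k,M}$.

*Step 4: the probabilities are equal.* Suppose that $p_1=p+w$ and $p_2=p-w$ with $w\ne0$. We compare $\mathbf p$ with the vector in which both are replaced by $p$. In going from that vector to $\mathbf p$, the law of $x_1+x_2$ changes by $(-w^2,2w^2,-w^2)$. By (4.8), this has three effects:

- The mean $h$ changes by $o(w^2/M)$, so $\psi(h)$ is multiplied by $1+o(w^2/M)$.
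- Each $\partial_ih$ with $i\ge3$ is multiplied by $1+(4+o(1))w^2/M$.
- The derivatives $\partial_1h$ and $\partial_2h$, initially equal, are multiplied by $1+\eta w$ and $1-\eta w$, for some $\eta=o(1)$.

On $|v|\le|w|$, the function $\chi(v)=\bigl(\psi(p+v)(1+\eta v)\bigr)^r$ has second derivative $-\frac{32}3+o(1)$, except possibly at one concave corner. Hence
$$\chi(w)+\chi(-w)-2\chi(0)\le-\bigl(\tfrac{32}3+o(1)\bigr)w^2.$$
The $M$ terms $(\psi(p_i)\partial_ih)^r$ are equal up to factors $1+o(1)$, and $r\to2$. So $\|\mathbf u\|_r^r$ is multiplied by at most
$$1+\Bigl(8-\frac{32}3+o(1)\Bigr)\frac{w^2}M<1.$$
This contradicts the maximality of $(f,\mathbf p)$. The same argument applies to any pair of indices. $\square$

**Proposition 4.5.** *There is an $M_0$ such that, for all $M\ge M_0$, all $f:\{0,1\}^M\to\{0,1\}$ and all $\mathbf p\in[0,1]^M$,*
$$\sum_i\bigl(\psi(p_i)\,|\partial_ih|\bigr)^r\le\psi(h)^r.\tag{4.11}$$

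*Proof.* Suppose that $R>1$. Fix $(f,\mathbf p)$ and an index $i$, and let $h_0,h_1$ be the means of $f$ with $x_i$ set to 0 and to 1. For $j\ne i$ we have $\partial_jh=p_i\partial_jh_1+\bar p_i\partial_jh_0$. Apply Minkowski's inequality, and the definition of $R$ to the two restrictions. With $v$ as in Lemma 4.1, this gives
$$\|\mathbf u\|_r^r\le u_i^r+R^rv^r.\tag{4.12}$$
If $u_i\ge2M^{-1/6}$, Lemma 4.1 bounds the right-hand side by
$$R^r-(R^r-1)u_i^r\le R^r-(R^r-1)M^{-1/3}.$$

Therefore $\max_iu_i\le2M^{-1/6}$ as soon as $\|\mathbf u\|_r$ is close enough to $R$. By Lemma 4.3, such pairs have $h\in[\frac14,\frac34]$, so the supremum is attained by compactness. By Lemmas 4.3 and 4.4, it is attained by some $A_{k,M}$ at a common parameter $p$, with $p$ and $g_k(p)$ within $M^{-1/2}$ of $1/2$. Proposition 3.2 then gives
$$R=M^{1/r-1}\rho_k(p)=\rho_k(p)/\lambda_M\le1,$$
a contradiction. $\square$

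## 5. Modular threshold widths between $1/\log n$ and $n^{-\gamma_M}$

The main theorem now follows by combining the block inequality with the examples of Section 2.

**Theorem 5.1.** *There is an absolute constant $M_0$ such that the following holds for every $M\ge M_0$.*

1. *For every $M$-modular set $A\subset\{0,1\}^n$ and every $p\in[0,1]$,*
$$\psi(p)\,\Bigl|\frac{d\mu_p(A)}{dp}\Bigr|\le n^{\gamma_M}\,\psi(\mu_p(A)).$$
*Equality holds for $A=V_j$ and $p=p_M$.*

2. *If moreover $A$ is monotone and non trivial, with $\delta\le p_A(1/2)\le1-\delta$, then for all $\varepsilon\in(0,1/2)$,*
$$\tau(A,\varepsilon)\ge\frac\delta2\,(1-2\varepsilon)\,n^{-\gamma_M}.$$

3. *Suppose that $\log n\le b_n\le n^{\gamma_M}$ for large $n$. Then there is a central sequence of symmetric $M$-modular sets $C_n\subset\{0,1\}^{N_n}$, with $n/4\le N_n\le n$, such that $\tau(C_n,\varepsilon)\asymp1/b_n$ for every fixed $\varepsilon\in(0,1/2)$.*

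**Remark 5.2.** The first assertion has no loss, not even a constant factor. Let $M\ge M_0$ be odd and $n=M^j$. Then iterated majority has the largest slope at $p=1/2$ among all $M$-modular sets with $n$ components. By Russo's formula, it has the largest total influence among the monotone ones.

*Proof of Theorem 5.1.* We first show, by induction on the tree, that (4.11) holds for every $M$-modular function, the sum being over all its coordinates. This is clear for a single coordinate. Let $F=f(F_1,\dots,F_m)$, and let $h_j=\mathbb EF_j$. The mean $h$ of $F$ is the mean of $f$ at the parameters $h_1,\dots,h_m$. The chain rule, the induction hypothesis and Proposition 4.5 give
$$\sum_i\bigl(\psi(p_i)|\partial_ih|\bigr)^r=\sum_j\Bigl|\frac{\partial h}{\partial h_j}\Bigr|^r\sum_i\bigl(\psi(p_i)|\partial_ih_j|\bigr)^r\le\sum_j\Bigl(\psi(h_j)\Bigl|\frac{\partial h}{\partial h_j}\Bigr|\Bigr)^r\le\psi(h)^r.$$
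Now take all the $p_i$ equal to $p$. Since $1-1/r=\gamma_M$, Hölder's inequality yields the first assertion. At $p_M$, the set $V_j$ has probability $p_M$ and slope $\lambda_M^{2j}=(M^{2j})^{\gamma_M}$, so it gives equality.

The second assertion is clear if $\tau(A,\varepsilon)\ge\delta/2$. Otherwise the interval $[p_A(\varepsilon),p_A(1-\varepsilon)]$ lies in $[\delta/2,1-\delta/2]$, where $\psi\ge\delta/2$. As $\psi\le1$, the slope on this interval is at most $2n^{\gamma_M}/\delta$. The assertion follows by integration.

For the third assertion, let $J$ be the largest integer with $2M^{2J}\le n$. For $0\le j\le J$, let $w_j$ be the largest $w$ with $M^{2j}w2^w\le n$. The set $V_j\otimes T_{w_j}$ is monotone, symmetric and $M$-modular, and it has between $n/4$ and $n$ components. By (1.1), its quantile at level $\alpha$ is $p_{V_j}(p_{T_{w_j}}(\alpha))$. By Example 2.1 and Lemma 2.3, this quantile stays away from 0 and 1, and uniformly in $j$ and $n$,
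$$\tau(V_j\otimes T_{w_j},\varepsilon)\asymp1/c_j,\qquad\text{where } c_j=\lambda_M^{2j}w_j.$$
We have $c_0\asymp\log n$, $c_J\asymp n^{\gamma_M}$ and $c_{j+1}\le\lambda_M^2c_j$. Take the first $j$ with $c_j\ge b_n$, or $j=J$ if there is none. Then $c_j\asymp b_n$, and we set $C_n=V_j\otimes T_{w_j}$. $\square$

## 6. How large the blocks must be to approach $1/\sqrt n$

The constant in the second assertion of Theorem 5.1 does not depend on $M$, so we may let the blocks grow with $n$.

**Corollary 6.1.** *Let $A_n\subset\{0,1\}^n$ be a central sequence, with $A_n$ being $M_n$-modular, and suppose that $\tau(A_n,1/4)\le K_n/\sqrt n$. If $K_n$ is bounded, then $M_n\ge n^a$ for some $a>0$ and all large $n$. If $K_n\to\infty$ and $K_n=n^{o(1)}$, then*
$$\log M_n\ge\Bigl(\frac12\log\frac\pi2+o(1)\Bigr)\frac{\log n}{\log K_n}.$$

*Proof.* Theorem 5.1 with $M=\max(M_n,M_0)$ gives $(\frac12-\gamma_M)\log n\le\log K_n+O(1)$. In both cases this forces $M\to\infty$, and we conclude by (1.3). $\square$

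In particular, the narrowest width in [14] cannot be reached without a block of polynomial size. For small $M$, inequality (4.1) alone gives an explicit exponent.

**Proposition 6.2.** *For every $M\ge4$, the inequalities in the first two assertions of Theorem 5.1 hold with $\psi$ replaced by $\psi_0$, and $\gamma_M$ replaced by*
$$\gamma=\frac12-\frac{\log(8/7)}{2\log M}.$$

*Proof.* It is enough to prove (4.11) with $\psi_0$ and $r=1/(1-\gamma)$. We argue by induction on the number $m\le M$ of inputs, the case $m=0$ being trivial. Put $\eta=1-r/2$ and $w_*=M^{-2/r}$. Then $\eta\le1/10$, $w_*\le1/4$, and $w_*^{-\eta}=8/7\le1+\bar w_*/5$.

Suppose that $\|\mathbf u\|_r>1$, with $\mathbf u$ now defined through $\psi_0$. Then $w=u_i^2\ge w_*$ for some $i$, and by convexity $w^{-\eta}\le1+\bar w/5$. By the induction hypothesis, (4.12) holds with $R=1$. Since $2r/3\ge6/5$, inequality (4.1) gives
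$$\|\mathbf u\|_r^r\le w^{1-\eta}+\bar w^{6/5}\le w\Bigl(1+\frac{\bar w}5\Bigr)+\bar w\Bigl(1-\frac w5\Bigr)=1,$$
a contradiction. $\square$

Example 2.2 attains the width $n^{-\gamma_M}$ for every $M\ge2$. We expect it to be optimal for $4\le M<M_0$ as well, but we have not proved this.
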